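\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^{2}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}

\begin{document}

\title{A direct proof of the relaxed mean-field stochastic\\ maximum principle, in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the second order maximum principle for relaxed controls of a mean-field equation driven by an orthogonal martingale measure. The assumptions are those of Bahlali, Mezerdi and Mezerdi (2017): the state is scalar, the action space is compact, and the coefficients are bounded, continuous and of class $C_b^2$ in the state and its expectation. The proof applies It\^o's formula to the exact difference of two trajectories. It uses no variational equations, no approximation by strict controls and no Ekeland principle. Two examples show that the 2017 statement is false in general, so we prove a corrected one, in which the adjoint equations are driven by the martingale measure. When the optimal control is strict or the diffusion coefficient is uncontrolled, it reduces to the 2017 statement, with two signs corrected and the supremum taken over control processes.
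\end{abstract}

\textbf{Key words}: Mean-field control; relaxed control; martingale measure; spike variation; adjoint process; stochastic maximum principle.

\textbf{MSC 2020 subject classifications}: 93E20, 49K45, 60H30.

\section{Introduction}

This paper is about necessary conditions for optimality, for a controlled diffusion whose coefficients depend on the state and on its expectation. Without convexity, an optimal control has to be sought among relaxed, that is measure-valued, controls \cite{EKNJ}. If the diffusion coefficient is controlled, the relaxed state is then driven by an orthogonal martingale measure \cite{EM}. For strict controls, the maximum principle with two adjoint processes is due to Peng \cite{Peng}, and its mean-field version to Buckdahn, Djehiche and Li \cite{BDL}; see also \cite{BLM}. These proofs expand the perturbed state by means of two variational equations, and the mean-field ones add a sharp estimate on the expectation of the first variation. The recent proof of Spille and Stannat \cite{SS}, written for general dependence on the law, keeps both variational equations and replaces that estimate by a third adjoint equation. Relaxed principles without mean-field terms are studied in \cite{BMD,MM}, and in \cite{AD} for the different model in which the diffusion coefficient itself is averaged. The relaxed mean-field principle is the main result of Bahlali, Mezerdi and Mezerdi \cite[Theorem 4.6]{BMM}. Their argument takes the expansion of \cite{BDL} as input, and adds the chattering lemma, an approximation theorem for martingale measures, Ekeland's principle and stability results for backward equations.

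Our objective is to prove the relaxed principle directly, under the assumptions of \cite{BMM}. The statement needs a correction first: \emph{as printed, Theorem 4.6 of \cite{BMM} is false}, and it remains false when its signs are repaired (Section 4.3). Distinct actions charged by a relaxed control are driven by orthogonal noises, so the martingale integrands of the adjoint processes must be allowed to depend on the action. With this change, we prove a pointwise maximum principle for every optimal relaxed control, with no further assumption (Theorem \ref{main}). Corollary \ref{old} recovers the formulation of \cite{BMM}, with the usual signs and with the supremum over control processes, when the optimal control does not randomize the diffusion coefficient or its derivatives.

The proof perturbs the optimal control by replacing the action on a small set, while keeping the noise. If $\Delta$ is the exact change of the state and $p,P$ are the adjoint processes, It\^o's formula for $p\Delta+\frac12P\Delta^2$ gives the change of the cost. Two estimates control the error: a moment bound on $\Delta$, and the smallness of $E\Delta$, which follows from the same integration by parts. Neither the strict principle nor its variational equations are needed, and the whole approximation procedure disappears. We use only standard stochastic calculus and Taylor's formula.

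Several ingredients have a history. Spike variations combined with a second adjoint process come from \cite{Peng}. The observation that the mean of the perturbation is of lower order comes from \cite{BDL,BLM}; see \cite{GMW} for delay systems. Working with the exact increment is Rozonoer's method in deterministic control \cite{Roz}, and is used with the first adjoint process in \cite{KSS}. The expression $px+\frac12Px^2$ appears, for the variational processes, in \cite{Hu}.

\section{Assumptions and preliminaries}

Let $T>0$ and let $\A$ be a compact metric space. We denote by $\mathbb{P}(\A)$ the set of probability measures on $\A$. The following conditions are in force throughout. They are assumptions $(\mathbf{H}_1)$--$(\mathbf{H}_3)$ of \cite{BMM}, regrouped.

\medskip
\noindent$(\mathbf{A}_1)$ The functions $b,\sigma,h:[0,T]\times\R\times\R\times\A\to\R$ and $g:\R\times\R\to\R$ are bounded and continuous.

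\noindent$(\mathbf{A}_2)$ They are twice differentiable in the real variables $(x,y)$. Their first and second derivatives are bounded, and continuous in $(x,y,a)$.
\medskip

Let $(\Omega,\F,(\F_t),\mathbf{P})$ satisfy the usual conditions and let $(\mu_t)$ be a predictable $\mathbb{P}(\A)$-valued process. Predictability is no restriction, since a progressive process agrees $\mathbf{P}\otimes dt$-a.e.\ with a predictable one. A function $\varphi(\omega,t,a)$ is called predictable if it is measurable for the product of the predictable $\sigma$-field and $\mathcal{B}(\A)$. We write
\[
\ov{\varphi}(t)=\int_{\A}\varphi(t,a)\,\mu_t(da),\qquad
\lambda(\varphi)=E\int_0^T\ov{\varphi}(t)\,dt,\qquad
\|\varphi\|=\lambda(\varphi^2)^{1/2}.
\]
Thus $\lambda$ is a finite measure on $\Omega\times[0,T]\times\A$. Let $\LL$ be the space of predictable $\varphi$ with $\|\varphi\|<\infty$. Under $\lambda$, a c\`adl\`ag adapted process is identified with its left limit.

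Let $M$ be a continuous orthogonal martingale measure with intensity $\mu_t(da)dt$. We use only its stochastic integral \cite{Walsh,EM}: for $\varphi\in\LL$, the process $(\varphi\cdot M)_t=\int_0^t\int_{\A}\varphi(s,a)M(da,ds)$ is a continuous square integrable martingale, linear in $\varphi$, and
\begin{equation}\label{bracket}
\langle\varphi\cdot M,\psi\cdot M\rangle_t=\int_0^t\ov{\varphi\psi}(s)\,ds .
\end{equation}
In particular $W=1\cdot M$ is a Brownian motion. A square integrable martingale $N$ is \emph{orthogonal to $M$} if $\langle N,\varphi\cdot M\rangle=0$ for all $\varphi\in\LL$.

\section{The relaxed control problem}

\subsection{The relaxed state equation}

\begin{definition}
A relaxed control is a pair $(\mu,M)$ as above, on some filtered probability space. Its state process and its cost are given by
\begin{gather}
dX_t=\int_{\A}b(t,X_t,EX_t,a)\,\mu_t(da)dt+\int_{\A}\sigma(t,X_t,EX_t,a)\,M(da,dt),\quad X_0=x_0,\label{state}\\
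J(\mu)=E\Big[\int_0^T\!\!\int_{\A}h(t,X_t,EX_t,a)\,\mu_t(da)dt+g(X_T,EX_T)\Big].
\end{gather}
It is optimal if no relaxed control has a smaller cost.
\end{definition}

As usual, $M$ is omitted from the notation $J(\mu)$. By \eqref{bracket} and Picard iteration, \eqref{state} has a unique solution. Since $b$ and $\sigma$ are bounded, $\sup_t|X_t|$ has moments of all orders. A control is \emph{strict} if $\mu_t=\delta_{u_t}$; then \eqref{state} is an ordinary mean-field equation driven by $W$.

\subsection{Linear backward equations}

Fix a relaxed control. The next lemma is the classical existence argument for backward equations \cite{EPQ}, written with $M$ in place of a Brownian motion.

\begin{lemma}\label{bsde}
Let $0<\tau\le T$, $\xi\in L^2(\F_\tau)$ and $\ell\in\LL$, and let $c_1,\dots,c_4$ be bounded and predictable.

i) The equation
\[
dY=-F\,dt+d(Z\cdot M)+dN,\quad Y_\tau=\xi,\qquad
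F=\ov{c_1Y+c_2Z+\ell}+E\big(\ov{c_3Y+c_4Z}\big),
\]
has a unique solution on $[0,\tau]$ such that $Y$ is c\`adl\`ag and adapted, $E\sup_tY_t^2<\infty$, $Z\in\LL$, and $N$ is a square integrable martingale orthogonal to $M$ with $N_0=0$.

ii) If $U_t=\int_0^t\ov{\alpha}\,ds+(\beta\cdot M)_t$ with $\alpha,\beta\in\LL$, then
\begin{equation}\label{dual}
E(\xi U_\tau)=E\int_0^\tau\big(\ov{Y\alpha+Z\beta}-FU\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
i) For any progressive $F\in L^2(\mathbf{P}\otimes dt)$, put $Y_t=E(\xi+\int_t^\tau F\,ds\mid\F_t)$. By \eqref{bracket}, the integrals $Z\cdot M$ form a closed space of martingales, stable under stopping. Projecting on it, we write the martingale $Y-Y_0+\int_0^\cdot F\,ds$ uniquely as $Z\cdot M+N$ with $N$ orthogonal to $M$ (Kunita--Watanabe decomposition). Let $\Phi(F)$ be the driver of the statement, evaluated at this $(Y,Z)$. Solutions correspond to fixed points of $\Phi$.

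Let $\|\cdot\|_\kappa$ be the norm $\|\cdot\|$ with weight $e^{\kappa t}1_{[0,\tau]}(t)$, where $\kappa>1$. If $F',Y',Z'$ are the differences arising from two inputs, It\^o's formula for $e^{\kappa t}(Y'_t)^2$ gives
\[
\kappa\|Y'\|_\kappa^2+\|Z'\|_\kappa^2\le2\|Y'\|_\kappa\|F'\|_\kappa
\le(\kappa-1)\|Y'\|_\kappa^2+(\kappa-1)^{-1}\|F'\|_\kappa^2 .
\]
As the $c_i$ are bounded, $\Phi$ is a contraction for large $\kappa$.

ii) Integrate $YU$ by parts. Since $U$ is continuous and $N$ is orthogonal to $M$, we have $d[Y,U]=\ov{Z\beta}\,dt$. The local martingale terms are martingales, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, because $\sup_t|Y_t|$ and $\sup_t|U_t|$ are square integrable.
\end{proof}

\section{The relaxed maximum principle}

Fix a relaxed control $(\mu,M)$ with state $X$. When $f$ is one of $b,\sigma,h$ or of their derivatives, we abbreviate $f(t,X_t,EX_t,a)$ to $f(t,a)$, or to $f$. The derivatives of $g$ are evaluated at $(X_T,EX_T)$.

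\subsection{Spike variations of a relaxed control}

Fix $v\in\A$. Let $I_n\subset[0,T]$ be intervals of lengths $\eps_n\to0$, and let $S_n\subset\Omega\times I_n\times\A$ be predictable sets. Put $\theta_n(t,a)=v$ on $S_n$ and $\theta_n(t,a)=a$ elsewhere, and define
\[
\mu^n_t(B)=\ov{1_B(\theta_n)}(t),\qquad M^n_t(B)=(1_B(\theta_n)\cdot M)_t,\qquad B\in\mathcal{B}(\A).
\]
By \eqref{bracket}, $(\mu^n,M^n)$ is a relaxed control. Integrating a bounded predictable $\varphi(t,a)$ against $\mu^n$ or $M^n$ amounts to integrating $\varphi(t,\theta_n(t,a))$ against $\mu$ or $M$, as one sees by starting from simple functions. Let $X^n$ be the corresponding state. We mostly drop the index $n$, and set
\[
\Delta=X^n-X,\qquad m_t=E\Delta_t,\qquad\rho=|\Delta|+|m|,
\]
and, for $f=b,\sigma,h$,
\[
Df=f(t,X^n_t,EX^n_t,\theta(t,a))-f(t,a),\qquad\delta f=f(t,v)-f(t,a).
\]
The functions $Df$ and $\delta f$ are uniformly bounded, and
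\begin{equation}\label{Delta}
\Delta_t=\int_0^t\ov{Db}\,ds+(D\sigma\cdot M)_t,\qquad|Df-1_S\,\delta f|\le C\rho .
\end{equation}
Here and below, $C$ and the constants in $O(\cdot)$ depend only on $T$ and on the bounds in $(\mathbf{A}_1)$--$(\mathbf{A}_2)$, while $o(\cdot)$ refers to $n\to\infty$. Since $\lambda(S)\le\eps$,
\begin{equation}\label{small}
\|K1_S\|\to0\quad\text{for every fixed }K\in\LL .
\end{equation}

\begin{lemma}\label{est}
i) $\sup_tE\rho_t^8\le C\eps^4$.

ii) $m_t=o(\sqrt\eps)$ for every $t$, and $\int_0^Tm_t^2\,dt=o(\eps)$.
\end{lemma}

\begin{proof}
i) By \eqref{Delta} and the Burkholder--Davis--Gundy inequality,
\[
E\rho_t^8\le CE\Delta_t^8\le CE\Big(\eps+\int_0^t\rho_s^2\,ds\Big)^4\le C\eps^4+C\int_0^tE\rho_s^8\,ds,
\]
and Gronwall's lemma applies.

ii) Fix $\tau\in(0,T]$. Let $(Y,Z)$ be given by Lemma \ref{bsde} with $\xi=1$, $\ell=0$ and $(c_1,c_2,c_3,c_4)=(b_x,\sigma_x,b_y,\sigma_y)$, and extend it by zero after $\tau$. It does not depend on $n$. We apply \eqref{dual} to $U=\Delta$. Since $E[\Delta_t\,E\zeta]=E[m_t\zeta]$ for integrable $\zeta$, we obtain
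\[
m_\tau=\lambda\big(Y(Db-b_x\Delta-b_ym)+Z(D\sigma-\sigma_x\Delta-\sigma_ym)\big).
\]
The two inner brackets are $O(\rho^2)$ off $S$ and $O(1+\rho)$ on $S$, hence $O(1_S+\rho^2)$. With $K=|Y|+|Z|$, part i) and \eqref{small} give
\[
|m_\tau|\le C\|K1_S\|\sqrt\eps+C\|K\|\,\eps=o(\sqrt\eps).
\]
Finally $m_t^2/\eps\le C$ by i), so the last claim follows by dominated convergence.
\end{proof}

\subsection{The maximum principle}

For $z=x,y,xx$, the derivatives of the Hamiltonian are denoted by
\[
H_z(t,a)=b_z(t,a)\,p_t+\sigma_z(t,a)\,q(t,a)-h_z(t,a).
\]
The first and second order adjoint equations are
\begin{align}
dp&=-\big(\ov{H_x}+E\ov{H_y}\big)dt+d(q\cdot M)+dL,&p_T&=-g_x-Eg_y,\label{adj1}\\
dP&=-\ov{\big(2b_xP+\sigma_x^2P+2\sigma_xQ+H_{xx}\big)}\,dt+d(Q\cdot M)+dN,&P_T&=-g_{xx},\label{adj2}
\end{align}
with $L$ and $N$ orthogonal to $M$. Lemma \ref{bsde}, applied twice, gives unique solutions $(p,q,L)$ and $(P,Q,N)$. The generalized Hamiltonian attached to the action $a$ is
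\[
\HH^a(t,v)=b(t,v)p_t+\sigma(t,v)\big(q(t,a)-P_t\,\sigma(t,a)\big)+\tfrac12\sigma^2(t,v)P_t-h(t,v),\qquad v\in\A .
\]

\begin{theorem}[Relaxed maximum principle]\label{main}
Assume $(\mathbf{A}_1)$--$(\mathbf{A}_2)$. Let $(\mu,M)$ be an optimal relaxed control, and let $(p,q,L)$, $(P,Q,N)$ be the solutions of \eqref{adj1}, \eqref{adj2}. Then, for $\mathbf{P}\otimes dt$-almost every $(\omega,t)$ and $\mu_t$-almost every $a$,
\begin{equation}\label{max}
\HH^a(t,a)=\max_{v\in\A}\HH^a(t,v).
\end{equation}
\end{theorem}

Before the proof, we translate this into the terms of \cite{BMM}. The Hamiltonian used there is, up to a sign discussed in Section 4.3, the average of $\HH^a$ with respect to $\mu_t(da)$:
\begin{equation}\label{Hav}
\HH(t,v)=b(t,v)p_t+\sigma(t,v)\big(\ov q(t)-P_t\,\ov\sigma(t)\big)+\tfrac12\sigma^2(t,v)P_t-h(t,v).
\end{equation}
For $\nu\in\mathbb{P}(\A)$, put $\HH(t,\nu)=\int_{\A}\HH(t,v)\nu(dv)$.

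\begin{corollary}\label{cov}
In the setting of Theorem \ref{main}, let $R_t$ be the covariance of $\sigma(t,\cdot)$ and $q(t,\cdot)-P_t\sigma(t,\cdot)$ under $\mu_t$. Then
\[
\HH(t,\mu_t)+R_t\ge\sup_{\nu\in\mathbb{P}(\A)}\HH(t,\nu),\qquad\mathbf{P}\otimes dt\text{-a.e.}
\]
\end{corollary}

\begin{proof}
Integrate $\HH^a(t,a)\ge\HH^a(t,v)$ against $\mu_t(da)\nu(dv)$.
\end{proof}

\begin{corollary}\label{old}
In the setting of Theorem \ref{main}, suppose that $f=\ov f$ $\lambda$-a.e.\ for $f=\sigma,\sigma_x,\sigma_y,\sigma_{xx}$. This holds if $\mu$ is strict, and also if $\sigma$ does not depend on $a$. Then
\begin{align}
dp&=-\big[\ov{b_x}\,p+\ov{\sigma_x}\,\ov q-\ov{h_x}+E\big(\ov{b_y}\,p+\ov{\sigma_y}\,\ov q-\ov{h_y}\big)\big]dt+\ov q\,dW+dL',\label{av1}\\
dP&=-\big[2\ov{b_x}P+(\ov{\sigma_x})^2P+2\ov{\sigma_x}\,\ov Q+\ov{b_{xx}}\,p+\ov{\sigma_{xx}}\,\ov q-\ov{h_{xx}}\big]dt+\ov Q\,dW+dN',\label{av2}
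\end{align}
where $L',N'$ are square integrable martingales orthogonal to $W$. Moreover $\HH(t,\mu_t)=\max_{\nu\in\mathbb{P}(\A)}\HH(t,\nu)$, $\mathbf{P}\otimes dt$-a.e., and
\[
E\int_0^T\HH(t,\mu_t)\,dt=\max_{(\nu_t)}E\int_0^T\HH(t,\nu_t)\,dt\ \ge\ \sup_{v\in\A}E\int_0^T\HH(t,v)\,dt,
\]
where $(\nu_t)$ runs over the predictable $\mathbb{P}(\A)$-valued processes.
\end{corollary}

\begin{proof}
Take $L'=L+(q-\ov q)\cdot M$ and $N'=N+(Q-\ov Q)\cdot M$, which are orthogonal to $W$ by \eqref{bracket}. Under the hypothesis, the averages in \eqref{adj1}--\eqref{adj2} factorize and $R=0$. Apply Corollary \ref{cov}; the maxima are attained at $\mu$.
\end{proof}

Theorem \ref{main} rests on the following expansion, which holds for the spike variations of any relaxed control. Put
\[
G_v(t,a)=\HH^a(t,v)-\HH^a(t,a)=p\,\delta b+q\,\delta\sigma-\delta h+\tfrac12P(\delta\sigma)^2 .
\]

\begin{lemma}\label{exp}
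$J(\mu^n)-J(\mu)=-\lambda(1_{S_n}G_v)+o(\eps_n)$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: \emph{one remainder for all the expansions.} Let $\gamma(t,a)$ be the sum of the oscillations of the second derivatives of $b,\sigma,h$, at time $t$ and action $a$, on the segment joining $(X_t,EX_t)$ to $(X^n_t,EX^n_t)$. It is uniformly bounded. Since $\rho\to0$ in $\lambda$-measure, continuity of these derivatives gives $\gamma\to0$ in $\lambda$-measure, so $\lambda(\gamma^4)\to0$. Set
\[
r=1_S\rho+|m|\rho+\gamma\rho^2+\rho^3 .
\]
By Lemma \ref{est},
\begin{gather*}
\|1_S\rho\|^2\le\int_IE\rho_t^2\,dt\le C\eps^2,\qquad
\|m\rho\|^2\le C\eps\int_0^Tm_t^2\,dt=o(\eps^2),\\
\|\gamma\rho^2\|^2\le\lambda(\gamma^4)^{1/2}\lambda(\rho^8)^{1/2}=o(\eps^2),\qquad
\|\rho^3\|^2\le C\eps^3 .
\end{gather*}
The Cauchy--Schwarz inequality, together with \eqref{small} for the first term of $r$, yields
\begin{equation}\label{negl}
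\lambda(|K|\,r)=o(\eps)\quad\text{for every fixed }K\in\LL .
\end{equation}
For $f=b,\sigma,h$ we have, pointwise,
\begin{align}
Df&=1_S\,\delta f+f_x\Delta+f_ym+\tfrac12f_{xx}\Delta^2+O(r),\label{t1}\\
\Delta\,Df&=f_x\Delta^2+O(r),\qquad(Df)^2=1_S(\delta f)^2+f_x^2\Delta^2+O(r).\label{t2}
\end{align}
Indeed, on $S$ all three errors are $O(\rho+\rho^2)$ by \eqref{Delta}, and $\rho^2\le\rho+\rho^3$. Off $S$, \eqref{t1} is Taylor's formula, and \eqref{t2} follows from $Df=O(\rho)$ and $Df-f_x\Delta=O(|m|+\rho^2)$.

\textbf{Step 2}: \emph{integration by parts.} Apply \eqref{dual} to $p$ and $U=\Delta$, and subtract $\lambda(Dh)$. By \eqref{t1} and \eqref{negl},
\begin{align*}
E(p_T\Delta_T)-\lambda(Dh)&=\lambda\big(p\,Db+q\,D\sigma-Dh-H_x\Delta-H_ym\big)\\
&=\lambda\big(1_S(p\,\delta b+q\,\delta\sigma-\delta h)+\tfrac12H_{xx}\Delta^2\big)+o(\eps).
\end{align*}
Next apply \eqref{dual} to $P$ and $U=\Delta^2$, for which $\alpha=2\Delta Db+(D\sigma)^2$ and $\beta=2\Delta D\sigma$. By \eqref{t2} and \eqref{negl},
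\begin{align*}
E(P_T\Delta_T^2)&=\lambda\big(P\alpha+Q\beta-(2b_xP+\sigma_x^2P+2\sigma_xQ+H_{xx})\Delta^2\big)\\
&=\lambda\big(1_SP(\delta\sigma)^2-H_{xx}\Delta^2\big)+o(\eps).
\end{align*}
Adding half of the second identity to the first cancels $H_{xx}$:
\begin{equation}\label{sum}
E\big(p_T\Delta_T+\tfrac12P_T\Delta_T^2\big)-\lambda(Dh)=\lambda(1_SG_v)+o(\eps).
\end{equation}

\textbf{Step 3}: \emph{the terminal cost.} Taylor's formula gives
\[
g(X^n_T,EX^n_T)-g(X_T,EX_T)=g_x\Delta_T+g_ym_T+\tfrac12g_{xx}\Delta_T^2+O(|m_T|\rho_T+\gamma'\rho_T^2),
\]
where $\gamma'$, the analogue of $\gamma$ for $g$, is bounded and tends to $0$ in probability. By Lemma \ref{est} and the terminal conditions, the expectation of the right side is $-E(p_T\Delta_T+\frac12P_T\Delta_T^2)+o(\eps)$. The running cost changes by exactly $\lambda(Dh)$. Hence the left side of \eqref{sum} equals $J(\mu)-J(\mu^n)+o(\eps)$.
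\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that, for some $v\in\A$ and $\eta>0$, the predictable set $\{G_v>\eta\}$ has $\lambda$-measure $c>0$. Cut $[0,T]$ into $n$ equal intervals. For one of them, $I_n$, the set $S_n=\{G_v>\eta\}\cap(\Omega\times I_n\times\A)$ has measure at least $c/n$. Lemma \ref{exp} gives
\[
J(\mu^n)-J(\mu)\le-\eta c/n+o(1/n),
\]
which is negative for large $n$ and contradicts optimality. So $G_v\le0$ $\lambda$-a.e., simultaneously for all $v$ in a countable dense subset of $\A$. Continuity in $v$ gives \eqref{max}.
\end{proof}

\begin{remark}
If $\mu$ is strict, then every $\mu^n$ is strict and has the same Brownian motion $W$. Optimality among strict controls is then enough. So the same argument proves the principles of \cite{Peng,BDL} under $(\mathbf{A}_1)$--$(\mathbf{A}_2)$.
\end{remark}

\subsection{Why the statement had to be corrected}

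In \cite{BMM}, the adjoint processes $(p,\ov q)$ and $(P,\ov Q)$ are \emph{defined} by \eqref{av1}--\eqref{av2}, with our terminal conditions and a Brownian motion $W$ of the filtration. Theorem 4.6 there asserts that every optimal relaxed control satisfies
\begin{equation}\label{false}
E\int_0^T\HH(t,\mu_t)\,dt=\sup_{v\in\A}E\int_0^T\HH(t,v)\,dt .
\end{equation}
The drift of $P$ and the term $\frac12\sigma^2P$ of \eqref{Hav} are printed there with the opposite signs. Also, constant actions cannot be expected to give equality, as the case $b=\sigma=g=0$, $\A=[0,T]$, $h=(a-t)^2$ shows. These points are minor. The examples below show that even the inequality $\ge$ in \eqref{false} fails, with the printed signs and with the usual ones, and for any choice of $W$.

Both examples satisfy $(\mathbf{A}_1)$--$(\mathbf{A}_2)$. They use independent Brownian motions $B^+,B^-$ and a control of the form
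\begin{equation}\label{mix}
\mu_t=\tfrac12\big(\delta_{a_t^+}+\delta_{a_t^-}\big),\qquad
M(da,dt)=\tfrac1{\sqrt2}\big(\delta_{a_t^+}(da)\,dB_t^++\delta_{a_t^-}(da)\,dB_t^-\big).
\end{equation}

\begin{example}[The covariance term is needed]
Let $\A=[-1,1]^2$, $x_0=0$, $b=g=0$, $\sigma=a_1$ and $h=(a_2-\sin x)^2$. Put $X=(B^+-B^-)/\sqrt2$ and $a_t^\pm=(\pm1,\sin X_t)$. The Brownian motion $X$ is the state of \eqref{mix}. The cost is zero, so the control is optimal. Both systems of adjoint equations give
\[
p=\ov q=0,\qquad P_t=-2E\Big(\int_t^T\cos^2X_s\,ds\,\Big|\,\F_t\Big),\qquad
\HH(t,v)=\tfrac12v_1^2P_t-(v_2-\sin X_t)^2 .
\]
The two printed sign changes cancel and lead to the same $\HH$. Since $E\cos2X_t=e^{-2t}$, the action $v=(0,0)$ satisfies
\begin{align*}
E\int_0^T\big(\HH(t,v)-\HH(t,\mu_t)\big)dt&=\int_0^T\big(t\,E\cos^2X_t-E\sin^2X_t\big)dt\\
&=\int_0^T\frac{1+e^{-2t}}2\,(t-\tanh t)\,dt>0 .
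\end{align*}
\end{example}

\begin{example}[The first adjoint equation cannot be averaged]\label{ex2}
Let $\A=\{-1,1\}\times\{0,1\}$, $x_0=\pi/2$, $\psi(x)=2+\cos x$, and
\[
b=a_2,\qquad\sigma=a_1\psi(x),\qquad g=\sin x,\qquad h=-a_2\cos x+\tfrac12\psi^2(x)\sin x .
\]
By It\^o's formula for $\sin X$, every relaxed control has cost $\sin x_0$ and is therefore optimal. Take \eqref{mix} with $a^\pm=(\pm1,0)$, so that $\ov\sigma=\ov{\sigma_x}=0$. The solution $p$ of \eqref{av1} has terminal value $-\cos X_T$ and drift
\[
\ov{h_x}=-\psi(X)\sin^2X+\tfrac12\psi^2(X)\cos X,
\]
whereas $\cos X$ has drift $-\frac12\psi^2(X)\cos X$. Therefore
\[
k_t:=p_t+\cos X_t=E\Big(\int_t^T\psi(X_s)\sin^2X_s\,ds\,\Big|\,\F_t\Big).
\]
As $X$ is continuous and starts at $\pi/2$, we have $E\int_0^Tk_t\,dt>0$. Since $\sigma^2$ does not depend on the action,
\[
\HH(t,v)-\HH(t,\mu_t)=v_2k_t+v_1\psi(X_t)\,\ov q(t),
\]
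whatever $P$ is. Averaging over $v=(1,1)$ and $v=(-1,1)$ shows that one of these two actions violates the inequality $\ge$ in \eqref{false}. With this $p$, condition \eqref{max} would fail as well, for any $q$ and $P$: take $a=(1,0)$ and $v=(1,1)$. The solution of \eqref{adj1} is instead $p=-\cos X$, with $q(t,a)=a_1\psi(X_t)\sin X_t$.
\end{example}

\begin{remark}
The argument of \cite{BMM} relies on its Proposition 3.8(2), according to which $\int\varphi(u^n_t)\,dW_t\to\varphi\cdot M$ in $L^2$ along a chattering sequence $(u^n)$, for a single Brownian motion $W$. Take $\varphi(a)=a_1$ in Example \ref{ex2}. Then $\varphi(u^n)\to\ov\varphi=0$ weakly in $L^2(\mathbf{P}\otimes dt)$, so $\int_0^T\varphi(u^n_t)\,dW_t\to0$ weakly in $L^2$. But $(\varphi\cdot M)_T$ has variance $T$, so that convergence cannot hold. The existence theorem of \cite{BMM} is not contradicted by these examples, and it is not used here.
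\end{remark}

\end{document}
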